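# The Cost of Stale Queue Information in Device-to-Device Relay-Assisted Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that schedules device-to-device (D2D) relays may collect queue lengths only once every $T$ slots. Deb, Chaporkar and Karandikar gave an $\epsilon$-throughput optimal max-weight policy for this setting. We quantify what the stale reports cost. We assume finitely many power levels, bounded IID arrivals, finite Markov mobility, and that every user can sometimes reach the base station. Constants depend on the network.

On every sample path and at all times, the queues of their policy stay within $O(T)$ of those of max-weight with fresh reports. The policy is therefore throughput optimal for every $T$, and its mean backlog at distance $\epsilon$ from capacity is $O(1/\epsilon+T)$. Standard drift arguments give $O(T/\epsilon)$. If each arrival variance is at least a fixed multiple of its mean, a predictive policy that also collects arrival counts lowers the excess mean backlog to $O\big(\sqrt{T\log(2+1/(\epsilon^2T))}\big)$. A two-user network shows that the first bound is tight. It also shows that, for large $T\le\epsilon^{-2}$, no policy with periodic reports improves on the second by more than its logarithmic factor.

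## I. Introduction

In a D2D relay-assisted cell, a mobile station (MS) with a weak channel can hand its packets to another MS, which later forwards them to the base station (BS). The BS chooses links and powers using queue lengths that are held at the MSs. Collecting these lengths consumes control bandwidth, so it matters how delay depends on the reporting interval $T$.

In [1], the authors studied this network with random-walk mobility and average power constraints. Their policy combines back-pressure [2] with virtual power queues [3] and refreshes its queue lengths every $T$ slots. Their main theorem states that it stabilizes every arrival rate vector at distance $\epsilon$ from capacity, provided that $\epsilon$ exceeds a threshold depending on $T$.

General results on max-weight scheduling already go further. Throughput optimality is known to survive Markov channels and infrequent queue updates [4], [7]. In [5], the authors proved an $O(1/\epsilon)$ backlog bound under Markov dynamics with fresh information. In [6], [7], outdated information is treated as an additive error in the weight, which gives backlog $O(T/\epsilon)$. This is the best bound we know for general networks.

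Sharper results exist for special systems. In [8], the authors showed that a fixed $T$ does not change the heavy-traffic mean backlog of a fully saturated input-queued switch. They also let $T$ grow with the switch size. For load balancing, [9] preserves heavy-traffic optimality when $T=o(\epsilon^{-1/2})$, and [10] obtains diffusion-scale optimality by emulating the queues between messages.

The closest sample-path result is [11], which bounds the distance between a max-weight trajectory and a constant-rate fluid solution in a network with a fixed set of service vectors. In [12], the same authors conjectured that, in the underlying continuous-time systems, two trajectories with close perturbations also stay close.

Under the assumptions of Section II, our contributions are the following.

- We bound the distance between any two approximate max-weight trajectories that share a topology sequence, uniformly in time (Theorem 1). This is a discrete-time network counterpart of the property conjectured in [12].
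- We show that staleness adds $O(T)$ to the backlog of the policy in [1]. Its mean backlog is $O(1/\epsilon+T)$ for all $T$ and all $\epsilon\in(0,1]$, with any number of bottlenecks (Theorem 2).
- Under a variance condition, we give a policy that needs no statistics and adds only $O(\sqrt T)$, up to a logarithmic factor (Theorem 3).
- We prove lower bounds in a two-MS network (Theorem 4). In the worst case, the policy in [1] preserves the heavy-traffic backlog exactly when $T=o(1/\epsilon)$. Under the variance condition, the best policy does so exactly when $T=o(1/\epsilon^2)$.

Section II gives the model and Section III describes the stability region. Section IV analyses the online policies, Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

We use the model of [1]. There are $N$ MSs, and node $0$ is the BS. MS $i$ has an own queue $X_i$, a relay queue $Y_i$, and a virtual power queue $U_i$ with budget $\overline P_i$.

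In slot $n$ the BS observes the topology $s(n)$ and chooses an action $\alpha(n)=(\ell,I)$. The power vector $\ell$ belongs to a finite set $\mathcal L$. The indicator $I_i$ is $1$ if the cellular link of MS $i$ serves its own queue, and $0$ if it serves its relay queue. With link rates $\mu_{ij}=\mu_{ij}(s(n),\ell)$ and arrivals $A_i(n)$,

$$
\begin{aligned}
X_i(n+1)&=\Big[X_i(n)-I_i\mu_{i0}-\sum_j\mu_{ij}\Big]^++A_i(n),\\
Y_i(n+1)&=\big[Y_i(n)-(1-I_i)\mu_{i0}\big]^++\sum_j\mu_{ji},\\
U_i(n+1)&=\big[U_i(n)-\overline P_i\big]^++\ell_{i0}+\sum_j\ell_{ij},
\end{aligned}
$$

where $j$ runs over the other MSs. These are the dynamics of [1] with its indicators written in.

Put $Q=(X,Y,U)\in\mathbb R_+^{3N}$. Pad $A(n)$ and $\lambda=\mathbb E A(n)$ with zeros to the same dimension. The dynamics then have the form

$$
Q(n+1)=[Q(n)-b(s(n),\alpha(n))]^++g(s(n),\alpha(n))+A(n),\tag{1}
$$

where $b$ and $g$ are nonnegative and take finitely many values. We write $v=b-g$.

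We assume (A1) and (A2) throughout. Assumption (A3) is used only where stated.

- **(A1)** The topology is an irreducible aperiodic Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$. This includes the random walks of [1]. Arrivals lie in $[0,A_{\max}]$, are IID over slots, and are independent across MSs and of the topology.
- **(A2)** Every $\overline P_i$ is positive, silence is allowed, and a link with zero power has zero rate. Each MS can transmit alone to the BS, at a positive rate in at least one topology.
- **(A3)** For a fixed $\sigma>0$, $\operatorname{Var}A_i(n)\ge\sigma\lambda_i$ for all $i$.

Assumption (A2) is not explicit in [1]. It excludes queues that can be filled but never emptied.

Queues start empty unless stated otherwise, and ties are broken by a fixed order on the actions. Norms are Euclidean. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the network, on $A_{\max}$, and on $\sigma$ when (A3) is assumed. They never depend on $T$, $\epsilon$, the slot, or the particular arrival law.

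**Definition 1 ($T$-step policy).** Interval $K$ consists of the slots $KT,\dots,(K+1)T-1$. A policy is a *$T$-step policy* if its actions in interval $K$ depend only on the observed topologies, an independent random seed, and the arrivals before slot $KT$. It may know all statistics.

**Definition 2 (Stability and backlog).** A policy $\Delta$ is *rate stable* if $Q(n)/n\to0$ almost surely. It is *throughput optimal* if it is rate stable whenever some policy is. Its *mean backlog* is

$$
B(\Delta)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_i\mathbb E[X_i(k)+Y_i(k)].
$$

We use this standard form of rate stability in place of the link-by-link form in [1]. It implies the average power constraints and long-run flow balance at every queue.

## III. Quantification of the Stability Margin

Define

$$
H_s(q)=\max_\alpha\langle q,v(s,\alpha)\rangle,\qquad H=\sum_s\pi_sH_s,\qquad
\mathcal V=\sum_s\pi_s\operatorname{conv}\{v(s,\alpha)\}_\alpha .
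$$

The set $\mathcal V$ consists of the mean net service vectors of stationary randomized policies, and $H(q)=\max_{v\in\mathcal V}\langle q,v\rangle$. Let

$$
\Lambda=\{\lambda\ge0:\lambda\le v\text{ for some }v\in\mathcal V\},\qquad
\Lambda_\epsilon=\{\lambda\ge0:\lambda+\epsilon J\in\Lambda\}.
$$

Here $0<\epsilon\le1$, and $J$ has ones in the own-queue coordinates and zeros elsewhere. These are the regions of [1], with the power of the cellular link counted in the budget.

We say that $\lambda$ has *margin* $\delta$ if some $v\in\mathcal V$ exceeds $\lambda$ by at least $\delta$ in all $3N$ coordinates. In that case,

$$
H(q)\ge\langle q,\lambda\rangle+\delta\|q\|\qquad\text{for all }q\ge0.\tag{2}
$$

**Lemma 1.** *There is a constant $c_0\in(0,1]$ such that:*

*(a) If $\lambda\notin\Lambda$, no policy is rate stable.*

*(b) If $\lambda\in\Lambda$ and $0<\eta\le1$, then $(1-\eta)\lambda$ has margin $c_0\eta$.*

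*(c) If the arrival rate vector $\lambda$ is in $\Lambda_\epsilon$, it has margin $c_0\epsilon/(A_{\max}+1)$.*

*Proof.* (a) Separating $\lambda$ from $\mathcal V-\mathbb R_+^{3N}$ gives $w\ge0$ with $\langle w,\lambda\rangle>H(w)$. By (1),
$$\langle w,Q(n)\rangle\ge\sum_{k<n}\big(\langle w,A(k)\rangle-H_{s(k)}(w)\big),$$
which grows linearly almost surely.

(b) Consider the policy that is usually silent and, with a small probability, lets a uniformly chosen data queue transmit alone to the BS. By (A2), its mean vector $v^*\in\mathcal V$ has all coordinates at least some $c_0\in(0,1]$. If $\lambda\le v\in\mathcal V$, use $(1-\eta)v+\eta v^*$.

(c) Apply (b) to $\lambda+\epsilon J$ with $\eta=\epsilon/(A_{\max}+1)$, and note that $(1-\eta)(\lambda+\epsilon J)\ge\lambda$. ∎

## IV. Online Policies with Stale Queue Lengths

The analysis has three stages:

1. Bound the queues of the policy with fresh information.
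2. Compare stale and fresh policies on each sample path.
3. Reduce the error by predicting the queues between reports.

Observe that

$$
\langle Q,v\rangle=\sum_i\Big[\sum_j(X_i-Y_j)\mu_{ij}+\big(I_iX_i+(1-I_i)Y_i\big)\mu_{i0}-U_i\Big(\ell_{i0}+\sum_j\ell_{ij}\Big)+U_i\overline P_i\Big].
$$

Maximizing over $I$ gives the objective $W$ of [1], plus a term that does not depend on the action. Thus the policy $\Delta^T_{RW}$ of [1] maximizes $\langle Q(KT),v(s(n),\alpha)\rangle$ in each slot $n$ of interval $K$. We call it $\Delta^T$ and its queue vector $Q^T$. The case $T=1$ is the fresh policy $\Delta^o$, with queue vector $Q^o$.

The first stage is standard.

**Lemma 2.** *Start $\Delta^o$ from any queue vector $q$ and any topology. If $\lambda\in\Lambda$, it is rate stable. If $\lambda$ has margin $\delta\in(0,1]$, then*
$$
\mathbb P(\|Q^o(n)\|>x)\le Ce^{-c\delta x}\qquad\text{for all }x\ge0,\ n\ge4\|q\|/\delta .
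$$

The proof, in Appendix A, corrects the quadratic Lyapunov function by a Poisson equation and applies the exponential drift method of [15].

The second stage uses the perceptron cycling theorem of Block and Levin [13], in a form with variable step sizes. See [14] for generalizations. We claim no novelty for this lemma, and prove it in Appendix B for completeness.

**Lemma 3.** *For every finite set $F$ of vectors there is a constant $\kappa_F$ with the following property. Let $R>0$ and $\|z_0\|\le R$. Suppose that*
$$
z_{k+1}=z_k+h_kf_k,\qquad f_k\in F,\qquad 0<h_k\le R,\qquad\langle z_k,f_k\rangle\le R
$$
*for all $k<n$. Then $\|z_n\|\le\kappa_FR$.*

The key observation is that the difference of two max-weight trajectories is a sequence of this kind. Define the *deficit* of a trajectory in slot $k$ by

$$
d(k)=H_{s(k)}(Q(k))-\langle Q(k),v(s(k),\alpha(k))\rangle\ge0 .
$$

**Theorem 1.** *Let $Q,Q'$ follow (1) with the same arbitrary topology sequence, arbitrary nonnegative arrivals $A,A'$, and arbitrary actions with deficits $d,d'$. Fix $m<n$ and put $E(k)=\sum_{j=m}^{k-1}(A(j)-A'(j))$. Then*

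$$
\|Q(n)-Q'(n)\|\le\kappa\Big(1+\|Q(m)-Q'(m)\|+\max_{m\le k<n}\big(d(k)+d'(k)\big)+\max_{m\le k\le n}\|E(k)\|\Big).
$$

*The constant $\kappa$ depends only on the tables $b$ and $g$.*

*Proof.* Let $\beta$ bound the entries of $b$. In slot $k$, equation (1) reads
$$Q(k+1)=Q(k)-v+u+A(k),\qquad u=[b-Q(k)]^+.$$
We have $0\le u_i\le\beta$, and $u_i>0$ implies $Q_i(k)<\beta$. The same holds with primes. The vector $z(k)=Q(k)-Q'(k)-E(k)$ therefore satisfies

$$
z(k+1)=z(k)+(v'-v)+\sum_iu_ie_i+\sum_iu_i'(-e_i).\tag{3}
$$

All directions in (3) belong to the finite set
$$F=\{v(s,\alpha')-v(s,\alpha)\}_{s,\alpha,\alpha'}\cup\{\pm e_i\}_i .$$

The two networks have the same topology, so each could have used the other's action. Hence

$$
\langle Q(k)-Q'(k),v'-v\rangle=\langle Q(k),v'-v\rangle+\langle Q'(k),v-v'\rangle\le d(k)+d'(k).
$$

If $u_i>0$, then $\langle Q(k)-Q'(k),e_i\rangle\le\beta$. If $u'_i>0$, then $\langle Q(k)-Q'(k),-e_i\rangle\le\beta$.

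Add the nonzero terms of (3) one at a time. There are at most $6N+1$ of them, so every intermediate point is within $C+\|E(k)\|$ of $Q(k)-Q'(k)$. At each step, the inner product of the current point with the direction used is thus at most $C(1+d(k)+d'(k)+\|E(k)\|)$. Lemma 3 now applies, with $R$ equal to a constant times the bracket in the theorem. It bounds $z(n)$, and adding $E(n)$ finishes the proof. ∎

Suppose an action maximizes the weight for an estimate $\widehat Q(k)$. Let $v$ be its net service vector and let $v^\star$ be optimal for $Q(k)$. Then

$$
d(k)=\langle Q(k),v^\star-v\rangle\le\langle Q(k)-\widehat Q(k),v^\star-v\rangle\le C\|Q(k)-\widehat Q(k)\|.\tag{4}
$$

This gives our strengthening of [1, Theorem 2].

**Theorem 2.** *For every $T\ge1$:*

*(a) For every topology sequence and every arrival sequence bounded by $A_{\max}$,*
$$\sup_n\|Q^T(n)-Q^o(n)\|\le CT .$$

*(b) The policy $\Delta^T$ is rate stable for all $\lambda\in\Lambda$, so it is throughput optimal.*

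*(c) If $\lambda\in\Lambda_\epsilon$, then $\mathbb P(\|Q^T(n)\|>CT+x)\le Ce^{-c\epsilon x}$ for all $n$ and $x\ge0$. Moreover,*
$$
|B(\Delta^T)-B(\Delta^o)|\le CT,\qquad B(\Delta^T)\le C\Big(\frac1\epsilon+T\Big).
$$

*Proof.* The queue vector moves by at most $C$ per slot. By (4), the deficits of $\Delta^T$ are at most $CT$, while those of $\Delta^o$ vanish. Theorem 1 with $m=0$ and $E=0$ gives (a). Parts (b) and (c) follow from (a) and Lemmas 1 and 2. ∎

The same proof applies if different queues report at different times, provided that every value used is at most $T$ slots old.

For the third stage we define a policy $\Delta^P$, with queue vector $Q^P$. It adapts the idea of queue emulation from [10]. At slot $KT$, each MS reports its queue lengths and its number of arrivals in interval $K-1$. Let $\widehat\lambda_K$ be the vector of these numbers divided by $T$, with $\widehat\lambda_0=0$.

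The BS sets $\widehat Q(KT)=Q^P(KT)$. In each slot $n$ of interval $K$ it solves

$$
\textbf{Maximize: }\ \langle\widehat Q(n),v(s(n),\alpha)\rangle\qquad\textbf{Subject to: }\ \alpha\in\mathcal L\times\{0,1\}^N .
$$

Until the next report, it updates $\widehat Q$ by (1), using the chosen action and $\widehat\lambda_K$ in place of $A(n)$. This is a $T$-step policy, and it needs no knowledge of $\lambda$, $P$ or $\epsilon$.

The prediction error is typically of order $\sqrt T$. However, Theorem 1 involves the largest error since slot $m$, which can be of order $T$ over a long horizon. We therefore need to show that the network forgets old errors.

**Lemma 4.** *Assume (A3). There is a constant $a$ with the following property. Let $\lambda$ have margin $\delta$, and let $2\le\gamma\le1/\delta$. Run two copies of $\Delta^o$ with common arrivals and topologies, from queue vectors of norm at most $\gamma/\delta$. With probability at least $1-C/\gamma^2$, there is a slot $n\le\gamma^a/\delta^2$ in which both norms are at most $C/(\gamma\delta)$.*

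The proof, in Appendix C, uses a change of measure to show that both queue vectors can be halved with a probability that does not depend on their size.

**Theorem 3.** *For every $T\ge1$:*

*(a) All conclusions of Theorem 2 hold for $\Delta^P$.*

*(b) If (A3) holds and $\lambda\in\Lambda_\epsilon$, then*
$$
\limsup_{n\to\infty}\mathbb E\|Q^P(n)-Q^o(n)\|\le C\sqrt{T\log\Big(2+\frac1{\epsilon^2T}\Big)} .
$$
*The same bound holds for $|B(\Delta^P)-B(\Delta^o)|$.*

The proof, in Appendix D, applies Theorem 1 over the window supplied by Lemma 4.

## V. Lower Bounds

Consider two MSs with power levels $\{0,\tfrac12\}$ and budgets $\overline P_i=1$. In every topology, an MS that transmits to the BS has rate $1$ if the other MS is silent. All other rates are zero. Arrivals are Bernoulli with mean $\tfrac12-\epsilon$, where $0<\epsilon\le\tfrac14$.

This network satisfies (A1)–(A3) with $\sigma=\tfrac12$. Its region is $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2\le1\}$, so $\lambda\in\Lambda_\epsilon$.

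**Theorem 4.** *In this network, $B(\Delta^o)=\frac1{8\epsilon}+\frac12-\frac{3\epsilon}2$. Furthermore:*

*(a) For every $T\ge1$,*
$$B(\Delta^T)\ge B(\Delta^o)+\frac{T-1}{24}.$$

*(b) There are absolute constants $c,t_0>0$ such that, if $\min\{T,\epsilon^{-2}\}\ge t_0$, every $T$-step policy $\Delta$ satisfies*
$$B(\Delta)\ge B(\Delta^o)+c\min\{\sqrt T,1/\epsilon\}.$$

The proof, in Appendix E, bounds the excess backlog from below by the backlog present in slots that deliver no packet.

Now fix a network and let $\epsilon\to0$, with $\lambda\in\Lambda_\epsilon$ and $T=T(\epsilon)$. Say that a family of policies *preserves the heavy-traffic backlog* if
$$\limsup_{\epsilon\to0}\ \epsilon\,\big(B(\Delta)-B(\Delta^o)\big)\le0 .$$

**Corollary 1.** *(a) If $\epsilon T\to0$, then $\Delta^T$ preserves the heavy-traffic backlog in every network. Otherwise it fails to do so in the two-MS network.*

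*(b) If $\epsilon^2T\to0$, then $\Delta^P$ preserves it in every network under (A3). Otherwise no family of $T$-step policies does so in the two-MS network.*

*Proof.* Multiply the bounds of Theorems 2–4 by $\epsilon$, and use $y\log(2+1/y)\to0$ as $y\to0$. ∎

## VI. Conclusions

For a fixed network satisfying (A1) and (A2), reporting every $T$ slots adds $O(T)$ to the backlog of the policy in [1], and this order is attained. Under (A3), prediction lowers the cost to order $\sqrt T$, up to a logarithmic factor. The resulting thresholds $T=o(1/\epsilon)$ and $T=o(1/\epsilon^2)$ are exact in the worst case.

Two questions remain open. We do not know whether the logarithm in Theorem 3 is needed. Also, the constant from Lemma 3 may grow very quickly with $N$, so our bounds are sharp in $T$ and $\epsilon$ as stated but say little about network size.

## Appendix A: Proof of Lemma 2

Define
$$\psi(q,s)=\sum_{k\ge0}\sum_{s'}\big(P^k(s,s')-\pi_{s'}\big)H_{s'}(q).$$
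The series converges geometrically. So $\psi(\cdot,s)$ is $G$-Lipschitz for a constant $G$, $\psi(0,s)=0$, and

$$
\psi(q,s)-\sum_{s'}P(s,s')\psi(q,s')=H_s(q)-H(q).\tag{5}
$$

Write $Q=Q^o$, and let $\mathbb E_n$ condition on the topologies up to slot $n$ and the arrivals before it. Put
$$V(n)=\|Q(n)\|^2-2\psi(Q(n),s(n))+G^2 .$$
Then $(\|Q\|-G)^2\le V\le(\|Q\|+G)^2$, so $\big|\sqrt V-\|Q\|\big|\le G$.

Squaring (1) gives
$$\mathbb E_n\|Q(n+1)\|^2\le\|Q(n)\|^2+2\langle Q(n),\lambda\rangle-2H_{s(n)}(Q(n))+C.$$
Replacing $Q(n+1)$ by $Q(n)$ inside $\psi$ costs at most $C$. Hence (5) and (2) give

$$
\mathbb E_nV(n+1)-V(n)\le C-2\delta\|Q(n)\|.\tag{6}
$$

For $\lambda\in\Lambda$, this holds with $\delta=0$, so $\mathbb E\|Q(n)\|^2=O(n)$. Markov's inequality and the Borel–Cantelli lemma give $Q(k^2)/k^2\to0$ almost surely. Since increments are bounded, $Q(n)/n\to0$.

For $\delta\in(0,1]$, put $R(n)=\sqrt{V(n)+\delta^{-2}}$. Its increments are bounded by a constant $C_1\ge1$, and
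$$\max\{1/\delta,\ \|Q\|-G\}\le R\le\|Q\|+G+1/\delta.$$
By concavity of the square root and (6),
$$\mathbb E_nR(n+1)-R(n)\le\frac{C-2\delta\|Q(n)\|}{2R(n)}\le-\delta+\frac{C_2}{R(n)}.$$

Let $\theta=\delta/(4C_1^2)$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\mathbb E_ne^{\theta R(n+1)}\le e^{\theta R(n)}\Big(1-\tfrac34\theta\delta+\frac{\theta C_2}{R(n)}\Big).
$$
If $R(n)\ge2C_2/\delta$, the bracket is at most $1-\theta\delta/4$. Otherwise $e^{\theta R(n)}\le C$ and $\theta C_2/R(n)\le C_2\theta\delta$. In both cases,
$$\mathbb E_ne^{\theta R(n+1)}\le(1-\theta\delta/4)e^{\theta R(n)}+C\theta\delta .$$

Iterating gives $\mathbb Ee^{\theta R(n)}\le Ce^{\theta(\|q\|-\delta n/4)}+C$. This is bounded by a constant for $n\ge4\|q\|/\delta$, and Markov's inequality finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Let $\varphi=\max_{f\in F}\|f\|$.

**Unit steps.** Fix $\theta\ge0$. Call a finite sequence an *$F$-chain* if $z_{k+1}=z_k+f_k$ with $f_k\in F$ and $\langle z_k,f_k\rangle\le\theta$. We claim that there is $M=M(F,\theta)$ such that every $F$-chain satisfies

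$$
\|z_k\|^2\le\|z_0\|^2+M.\tag{7}
$$

We use induction on $m=|F|$, the empty set being trivial. The component orthogonal to $\operatorname{span}F$ never changes, so assume $z_0\in\operatorname{span}F$. Let $M'$ work for all proper subsets of $F$, and put $M''=M'+2\theta+\varphi^2$.

Cut the chain into consecutive blocks, ending a block as soon as it has used every element of $F$. The last block may be incomplete. A complete block without its final step uses a proper subset of $F$, and one step raises $\|z\|^2$ by at most $2\theta+\varphi^2$. So any run of consecutive steps inside a block raises $\|z\|^2$ by at most $M''$.

Consider a complete block that starts at $y$ and ends with a larger norm. Each of its steps changes $\|z\|^2$ by more than $-2M''$, since otherwise the runs before and after that step could not make up the loss. Therefore every step of the block satisfies
$$|\langle z_k,f_k\rangle|\le\theta':=M''+\varphi^2 .$$

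List $F$ as $f^1,\dots,f^m$ in order of first use in this block. Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}(f^1,\dots,f^j)$. We show that $\|\Pi_jy\|\le\rho_j$ for constants $\rho_j$ depending only on $F$ and $\theta$, starting from $\rho_0=0$.

Let $j<m$, and let $z$ be the point at which $f^{j+1}$ is first used. Only $f^1,\dots,f^j$ have been used before it. Hence
$$z-y=\Pi_jz-\Pi_jy,\qquad\|\Pi_jz\|^2\le\rho_j^2+M'.$$
It follows that $|\langle y,f^{j+1}\rangle|\le\theta'+\varphi(2\rho_j+\sqrt{M'})$. Also $|\langle y,f^i\rangle|\le\varphi\rho_j$ for $i\le j$. The function $\max_{i\le j+1}|\langle\cdot,f^i\rangle|$ is a norm on the span of these vectors, and $F$ has finitely many subsets. This gives $\rho_{j+1}$.

Thus a complete block can increase the norm only if it starts in the ball of radius $\rho_m$. Every block therefore starts with $\|z\|^2\le\max\{\|z_0\|^2,\rho_m^2+M''\}$. This proves (7) with $M=\rho_m^2+2M''$.

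**Variable steps.** Dividing $z_k$ and $h_k$ by $R$, we may assume $R=1$. Define
$$\tilde z_k=z_0+\sum_{f\in F}\Big\lfloor\sum_{j<k:\,f_j=f}h_j\Big\rfloor f .$$
Then $\|\tilde z_k-z_k\|\le|F|\varphi$ and $\tilde z_{k+1}-\tilde z_k\in\{0,f_k\}$. Also $\langle\tilde z_k,f_k\rangle\le1+|F|\varphi^2$.

After deleting the zero steps, $\tilde z$ is an $F$-chain with $\theta=1+|F|\varphi^2$. By (7), $\|z_n\|\le\sqrt{1+M}+|F|\varphi$. ∎

## Appendix C: Proof of Lemma 4

Let $Z(n)$ be the larger of the two norms.

**One halving.** We claim that there are constants $x_0\ge1$ and $p\in(0,1)$, and integers $n_x\le Cx^2$, such that from any initial topology,

$$
x\ge x_0,\quad Z(0)\le2x\quad\Longrightarrow\quad\mathbb P(Z(n_x)\le x)\ge p.\tag{8}
$$

For a constant $\eta_0\ge1$ chosen below, put
$$\eta=\frac{\eta_0}x,\qquad x_0=\eta_0\max\Big\{1,\frac{A_{\max}}\sigma\Big\},\qquad n_x=\Big\lceil\frac{8x^2}{c_0\eta_0}\Big\rceil .$$
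Define $\widetilde{\mathbb P}$ by reweighting each $A_i(n)$ with $n<n_x$ and $\lambda_i>0$ by the density
$$1-\frac{\eta\lambda_i(A_i(n)-\lambda_i)}{\operatorname{Var}A_i(n)} .$$
This density has mean $1$. By (A3), it is nonnegative and has second moment at most $1+\eta^2A_{\max}/\sigma$.

The reweighted arrivals are IID with mean $(1-\eta)\lambda$, which has margin $c_0\eta$ by Lemma 1. Since $n_x\ge8x/(c_0\eta)$, Lemma 2 gives
$$\widetilde{\mathbb P}(Z(n_x)>x)\le2Ce^{-cc_0\eta_0}.$$
Choose $\eta_0$ to make this at most $\tfrac12$. By the Cauchy–Schwarz inequality,
$$
\tfrac14\le\widetilde{\mathbb P}(Z(n_x)\le x)^2\le\mathbb P(Z(n_x)\le x)\,\big(1+\eta^2A_{\max}/\sigma\big)^{Nn_x}.
$$
The last factor is bounded because $\eta^2n_x\le C$. This proves (8).

**One trial.** Suppose $Z\le\gamma/\delta$. Apply (8) successively with $x=2^{-j}\gamma/\delta$, for $j=1,2,\dots$, as long as $x\ge x_0/(\gamma\delta)$. This is allowed because $\gamma\delta\le1$.

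There are at most $2\log_2\gamma$ halvings, and together they take at most $C_3\gamma^2/\delta^2$ slots. By the Markov property, all succeed with probability at least $\gamma^{-a_1}$, where $a_1=2\log_2(1/p)$. In that case $Z\le2x_0/(\gamma\delta)$ at the end.

**Repeated trials.** Start a trial every $L_0=\lceil(C_3+4)\gamma^2/\delta^2\rceil$ slots, for a total of $n_0=\lceil\gamma^{a_1+1}\rceil$ trials. Since $L_0\ge4Z(0)/\delta$, Lemma 2 shows that a given trial starts with $Z>\gamma/\delta$ with probability at most $Ce^{-c\gamma}$.

By successive conditioning, the probability that all trials start with $Z\le\gamma/\delta$ and all fail is at most $(1-\gamma^{-a_1})^{n_0}\le e^{-\gamma}$. The total failure probability is at most
$$Cn_0e^{-c\gamma}+e^{-\gamma}\le C/\gamma^2.$$
Finally, $n_0L_0\le\gamma^a/\delta^2$ for a suitable constant $a$, because $\gamma\ge2$. ∎

## Appendix D: Proof of Theorem 3

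The vectors $\widehat Q$ and $Q^P$ agree at each report and move by at most $C$ per slot. So they always differ by at most $CT$, and the proof of Theorem 2 gives (a).

For (b), let $\delta=c_0\epsilon/(A_{\max}+1)$ and $D(n)=\|Q^P(n)-Q^o(n)\|$.

**Step 1: Prediction error.** Put
$$\xi_K=\max_{0\le j\le T}\Big\|\sum_{k=KT}^{KT+j-1}(A(k)-\lambda)\Big\|_\infty .$$
Hoeffding's maximal inequality gives $\mathbb P(\xi_K>y)\le2Ne^{-2y^2/(TA_{\max}^2)}$.

A scalar recursion $x_{k+1}=[x_k-b_k]^++a_k$ has the solution
$$
x_n=\max\Big\{x_0+\sum_{k<n}(a_k-b_k),\ \max_{0\le j<n}\Big(\sum_{k=j}^{n-1}a_k-\sum_{k=j+1}^{n-1}b_k\Big)\Big\}.
$$
Replacing $a_k$ by $\hat a_k$ therefore changes $x_n$ by at most $\max_j\big|\sum_{k=j}^{n-1}(a_k-\hat a_k)\big|$. For $n$ in interval $K\ge1$, this gives
$$\|\widehat Q(n)-Q^P(n)\|_\infty\le2\xi_K+T\|\widehat\lambda_K-\lambda\|_\infty\le2\xi_K+\xi_{K-1}.$$

Fix an integer $L\ge1$, let $n\ge L+T$, and put $m=n-L$. Let $Q'$ follow $\Delta^o$ from $Q'(m)=Q^P(m)$, with the same arrivals and topologies. By Theorem 1 and (4),
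$$\|Q^P(n)-Q'(n)\|\le C\big(1+\max_K\xi_K\big),$$
where the maximum covers at most $L/T+3$ intervals. A union bound gives

$$
\mathbb P\big(\|Q^P(n)-Q'(n)\|>y\big)\le C(1+L/T)e^{-cy^2/T}.\tag{9}
$$

Integrating the minimum of this bound and $1$ gives

$$
\mathbb E\|Q^P(n)-Q'(n)\|\le C\sqrt{T\log(2+L/T)}.\tag{10}
$$

**Step 2: A tail bound.** Let $\rho=1/\delta+\sqrt T$ and
$$p(x)=\limsup_n\mathbb P(\|Q^P(n)\|>x).$$
By (a), $p(x)\to0$ as $x\to\infty$.

For $x\ge\rho$, take $L=\lceil8x/\delta\rceil\le9x^2$. On the event $\|Q^P(m)\|\le2x$, Lemma 2 applies to $Q'(n)$, conditionally on the history at slot $m$. Using it and (9), each at level $x/2$,
$$
p(x)\le p(2x)+Ce^{-c\delta x}+C(1+9x^2/T)e^{-cx^2/T}\le p(2x)+Ce^{-cx/\rho}.
$$
The last step uses $\delta x\ge x/\rho$ and $x^2/T\ge x/\rho$. Iterating over $x,2x,4x,\dots$ gives

$$
p(x)\le Ce^{-cx/\rho}.\tag{11}
$$

After enlarging $C$, this holds for all $x\ge0$.

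Since $D(n)\le CT$, the reverse Fatou lemma applies to the tail integral of $D(n)^2$. By (11) and Lemma 2,

$$
\limsup_n\mathbb ED(n)^2\le C\rho^2.\tag{12}
$$

If $\delta\sqrt T>\tfrac12$, then $\rho\le3\sqrt T$, and (12) gives the required bound on $\mathbb ED(n)$.

**Step 3: Forgetting.** Otherwise put $\gamma=1/(\delta\sqrt T)$. Then $2\le\gamma\le1/\delta$ and $\rho\le2/\delta$. Take
$$L=\lceil\gamma^a/\delta^2\rceil=\lceil\gamma^{a+2}T\rceil.$$

Let $\mathcal G_n$ be the event that $Q'$ and $Q^o$ both have norm at most $C\sqrt T$ in some common slot of $[m,n]$, with $C$ as in Lemma 4. By (11) and Lemma 2, the probability that either norm exceeds $\gamma/\delta$ at slot $m$ has upper limit at most $Ce^{-c\gamma}$. Lemma 4 then gives
$$\limsup_n\mathbb P(\mathcal G_n^c)\le C/\gamma^2.$$

Both $Q'$ and $Q^o$ have zero deficits. So on $\mathcal G_n$, Theorem 1 gives $\|Q'(n)-Q^o(n)\|\le C\sqrt T$. Use (10) on $\mathcal G_n$, and use (12) with the Cauchy–Schwarz inequality on its complement. This yields
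$$
\limsup_n\mathbb ED(n)\le C\sqrt{T\log(2+L/T)}+C\sqrt T+C\rho/\gamma\le C\sqrt{T\log\gamma}.
$$
Since $\delta$ is a constant multiple of $\epsilon$, this is the stated bound.

In both cases, the total backlogs differ by at most $\sqrt{2N}\,D(n)$, which gives the claim about $B$. ∎

## Appendix E: Proof of Theorem 4

In this network $Y_i=0$ and $U_i\le\tfrac12$ at all times. Put $S=X_1+X_2$ and $\zeta=A_1+A_2-1$. Call a slot *wasted* if no packet leaves in it, and let $u(n)$ be the indicator of this event. Then
$$S(n+1)=S(n)+\zeta(n)+u(n),\qquad\mathbb E\zeta=-2\epsilon,\qquad\mathbb E\zeta^2=\tfrac12+2\epsilon^2.$$
In particular,

$$
\sum_{k<n}\mathbb Eu(k)=2\epsilon n+\mathbb ES(n)\ge2\epsilon n.\tag{13}
$$

Let $\mathcal F_n$ be generated by the seed, the whole topology process, and the arrivals before slot $n$. As in the drift method of [16], we use the identity

$$
\mathbb E[S(n+1)^2-S(n)^2\mid\mathcal F_n]=-4\epsilon S+2Su+\mathbb E\zeta^2+(1-4\epsilon)u,\tag{14}
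$$

where $S=S(n)$ and $u=u(n)$.

**The fresh policy.** Ignore the action-independent term in the weight. Serving a nonempty own queue has weight at least $1-\tfrac14$, while an action that removes no packet has weight at most $0$. So $Su=0$ under $\Delta^o$.

By Lemma 2, $\mathbb ES(n)^2$ is bounded. Averaging (14) and using (13) gives

$$
4\epsilon B(\Delta^o)=\mathbb E\zeta^2+2\epsilon(1-4\epsilon),\tag{15}
$$

which is the stated value.

**Excess backlog.** We claim that for every $T$-step policy and every $r>0$,

$$
B(\Delta)-B(\Delta^o)\ge\frac{w_r}{2\epsilon},\qquad
w_r:=\liminf_n\frac1n\sum_{k<n}\mathbb E[\min\{S(k),r\}u(k)].\tag{16}
$$

We may assume $B(\Delta)<\infty$. Then $\mathbb ES(n)$ is bounded along a subsequence. For $\Gamma\ge\max\{r,3\}$, let $f(x)=x^2$ on $[0,\Gamma]$ and $f(x)=2\Gamma x-\Gamma^2$ beyond.

If $S\le\Gamma-2$, the conditional drift of $f(S)$ is given by (14). Otherwise convexity bounds it below by $2\min\{S,\Gamma\}(u-2\epsilon)$. In both cases the drift is at least
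$$
-4\epsilon S+2\min\{S,r\}u+\mathbb E\zeta^2+(1-4\epsilon)u-\frac{2S}{\Gamma-2}.
$$
Sum over the first $n$ slots, take expectations, and divide by $n$. Along the subsequence, $\mathbb Ef(S(n))/n\to0$. By (13) and (15),
$$\Big(4\epsilon+\frac2{\Gamma-2}\Big)B(\Delta)\ge2w_r+4\epsilon B(\Delta^o).$$
Letting $\Gamma\to\infty$ proves (16).

**Part (a).** The rates do not depend on the topology, so $\Delta^T$ uses one action throughout each interval. Condition on $\mathcal F_{KT}$, and let $p_j$ be the probability that slot $KT+j$ is wasted, for $0\le j<T$.

Some own queue receives no service in this interval. Its arrivals are independent of the waste indicators in the interval. Its first $j$ slots bring at most $j$ packets, with mean at least $j/4$. Hence
$$\mathbb E[\min\{S(KT+j),T\}\,u(KT+j)\mid\mathcal F_{KT}]\ge jp_j/4 .$$

If neither own queue is served, every $p_j$ equals $1$. Otherwise, once the served queue is empty, its length in each later slot of the interval equals the previous slot's arrival. In both cases $p_{j'}\ge p_j/2$ for $j'>j$.

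Pairing $j$ with $T-1-j$ shows that the indices $j\ge(T-1)/2$ carry at least one third of $\sum_jp_j$. Therefore
$$\sum_j\frac{jp_j}4\ge\frac{T-1}{24}\sum_jp_j .$$
Summing over intervals and using (13) gives $w_T\ge2\epsilon(T-1)/24$. Now apply (16).

**Part (b).** Let $t=\min\{T,\lfloor\epsilon^{-2}\rfloor\}$ and $r=\sqrt t$. We take $t_0$ to be a large integer, so that $t\ge t_0$. Call a wasted slot *low* if $S<r$ in it, and *high* otherwise. We show that a fixed fraction of the expected waste is high.

Divide time into windows of $t$ slots. Fix a window, and let $\tau$ be its first slot with $S(\tau)<r$. If there is no such slot, the window has no low waste. Otherwise condition on $\mathcal F_\tau$, and put
$$M=\max_{\tau\le k\le k'\le\tau+2t}\Big|\sum_{j=k}^{k'-1}\zeta(j)\Big| .$$
Since $\operatorname{Var}\zeta\le\tfrac12$, Doob's $L^2$ inequality gives $\mathbb EM\le4\sqrt t+4\epsilon t\le8r$.

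*Low waste.* If $k$ is the last low wasted slot in the window, then
$$r>S(k)\ge-M+\sum_{\tau\le j<k}u(j).$$
So the window has at most $r+M+1$ low wasted slots. Their expected number is at most $10r$.

*High waste.* Let $W$ be the number of high wasted slots in $[\tau,\tau+2t)$. Since $t\le T$, this range contains a run $\mathcal I$ of $t$ consecutive slots inside one reporting interval. Take the first such run, and let $n_1$ be the slot just after it. Starting from the last slot of $[\tau,n_1]$ with $S<r$, we get
$$S(n_1)\le r+1+M+W\le2r+M+W .$$

Let $a_i$ be the number of arrivals to MS $i$ during $\mathcal I$. Let $m_i$ be the number of slots of $\mathcal I$ that offer service to its own queue. Then $m_1+m_2\le t$, $a_1+a_2\ge t-M$, and $X_i(n_1)\ge a_i-m_i$. Hence
$$S(n_1)\ge\max_i(a_i-m_i)\ge-\tfrac12M+\tfrac12\big|(a_1-a_2)-(m_1-m_2)\big| .$$
Combining the two bounds,

$$
W\ge\tfrac12\big|(a_1-a_2)-(m_1-m_2)\big|-\tfrac32M-2r.\tag{17}
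$$

Let $\nu$ count the slots of $\mathcal I$ with exactly one arrival. Each slot has this property with probability at least $3/8$. For large $t_0$, Markov's and Chebyshev's inequalities show that
$$\mathcal E=\{M\le32r,\ \nu\ge t/4\}$$
has probability at least $\tfrac12$.

Condition further on all arrivals before $\mathcal I$, and on $\zeta(j)$ for $\tau\le j<\tau+2t$. This fixes $M$ and $\nu$. By Definition 1, it also fixes $m_1$ and $m_2$. The difference $a_1-a_2$ remains a sum of $\nu$ independent fair signs.

On $\mathcal E$ we have $102r\le204\sqrt\nu$. By symmetry and the central limit theorem, for large $t_0$ the absolute value in (17) is at least $102r$ with probability bounded below by an absolute constant. When this happens, $W\ge51r-48r-2r=r$. Thus $\mathbb E[W\mid\mathcal F_\tau]\ge cr$.

*Summation.* It follows that the expected low waste in a window is at most an absolute constant times the expected high waste in that window and the next two. Sum over windows and use (13). The lower limit of the expected fraction of slots that are high wasted slots is then at least $2c\epsilon$.

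Hence $w_r\ge2c\epsilon r$. By (16), $B(\Delta)-B(\Delta^o)\ge cr$, and $r\ge\min\{\sqrt T,1/\epsilon\}/\sqrt2$. ∎
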